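# A Counting Proof of the Translation Theorem for the Connectionist Inductive Learning and Logic Programming System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the soundness theorem of Garcez and Zaverucha for the C-IL²P system. The theorem says that their algorithm turns every finite propositional general logic program into a network, with one hidden layer of bipolar semi-linear neurons, that computes the program's immediate consequence operator. We prove it for all parameter values the algorithm allows, and for all real inputs in the intervals that represent *true* and *false*. The proof measures each activation from the midpoint of its interval. A single identity then shows that every hidden and output neuron counts its true inputs, with an error too small to affect the answer. The same identity gives a tolerance for perturbing the weights and a sound translation of "$r$ of $n$" rules. We also exhibit a family of programs for which the algorithm's two conditions on its parameters are necessary.

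**Keywords:** neural-symbolic integration, logic programming, artificial neural networks, immediate consequence operator, threshold logic

## 1. Introduction

Neural-symbolic systems often begin by writing a logical theory into the weights of a network, which is then improved by training. For this to be meaningful, the untrained network must agree with the theory. Training by gradient descent makes the agreement harder to establish, because it calls for smooth neurons, and these deliver truth values only approximately.

The use of neurons as logical gates goes back to McCulloch and Pitts [1]. In [2], Hölldobler and Kalinke used binary threshold neurons to compute the immediate consequence operator $T_{\mathcal P}$ of a propositional program $\mathcal P$, with one hidden neuron per clause (see also [3]). In [4], Towell and Shavlik inserted rules into trainable sigmoidal networks, under restrictions on the numbers of rules and antecedents.

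In [5], Garcez and Zaverucha brought these approaches together in the *Connectionist Inductive Learning and Logic Programming* (C-IL²P) system. Their main result, Theorem 3 of [5], states that a network of bipolar semi-linear neurons with explicit weights and thresholds computes $T_{\mathcal P}$. They prove it by finding the worst input in each of four situations: a hidden or an output neuron, which should be active or inactive. Each situation gives an inequality to be solved for the parameters, and the solutions are then merged. The theorem is also presented in the monographs [6, 7], and Odense and Garcez [8] rely on it to place C-IL²P in their semantic framework. We know of no published proof that departs from this boundary analysis.

Our proof replaces the four situations by one identity. The intervals representing *true* and *false* have midpoints $c$ and $-c$ and a common radius $d$. If every signal entering a neuron were at a midpoint, the neuron's potential would be an odd multiple of $cW$ with the correct sign, where $W$ is the connection weight. Each actual signal moves the potential by at most $dW$. The algorithm's conditions say exactly that enough margin is left after these moves.

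The ingredients have precedents. Simulating threshold gates by sigmoids with large weights is classical; see Maass, Schnitger and Sontag [9]. So are the threshold gates for conjunction and disjunction on inputs $\pm1$, stated for example in [10]. Cingillioglu and Russo [11] obtain both connectives from one tanh unit by changing its bias. Riegel et al. [12] represent truth values by intervals, give worst-case constraints for a disjunctive neuron, and treat conjunction by duality. What we contribute is the observation that C-IL²P is the classical gate construction applied to the *midpoints* of the intervals, and that this accounts for its exact constants.

In Section 2, we state the algorithm and prove the theorem, using no earlier result. In Section 3, we apply the proof to deduction and to perturbed weights. In Section 4, we treat counting rules and show that the conditions on the parameters are tight. In Section 5, we conclude. Sections 3 and 4 are not needed for the theorem.

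## 2. From Clauses to Counting Neurons

We first fix what it means for a network to compute the operator of a program.

**Definition 1.** A *general logic program* $\mathcal P$ is a finite set of clauses $A\leftarrow L_1,\dots,L_k$ with $k\ge0$. The *head* $A$ is a propositional atom, and each *literal* $L_j$ of the *body* is an atom $B$ or its negation $\mathit{not}\ B$. An *interpretation* $I$ assigns a truth value to each atom. The interpretation $T_{\mathcal P}(I)$ makes $A$ true exactly when some clause with head $A$ has all its body literals true in $I$.

**Example 2.** Let $\mathcal P=\{A\leftarrow B,\mathit{not}\ C;\ \ A\leftarrow C,D,\mathit{not}\ B;\ \ D\leftarrow\}$. If only $B$ and $D$ are true in $I$, then only $A$ and $D$ are true in $T_{\mathcal P}(I)$.

**Notation.** Let $k_l$ be the length of the body of the $l$th clause, and let $\mu_A$ be the number of clauses with head $A$. Given a number $a\in(0,1)$, called $A_{\min}$ in [5], put

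$$c=\frac{1+a}{2},\qquad d=\frac{1-a}{2}.$$

A real number *represents true* if it lies in $[a,1]=[c-d,\,c+d]$. It *represents false* if it lies in $[-1,-a]=[-c-d,\,-c+d]$. Thus changing the sign of a number negates the truth value it represents.

The *potential* of a neuron is the weighted sum of its inputs minus its threshold. A hidden or output neuron with potential $U$ has activation

$$h(U)=\frac{2}{1+e^{-\beta U}}-1,$$

where $\beta>0$ is fixed. The function $h$ is odd and increasing, with values in $(-1,1)$.

The *Translation Algorithm* of [5] builds a network $\mathcal N$ from $\mathcal P$ as follows.¹

1. Let $M$ be the largest of the numbers $k_l$ and $\mu_A$ (or $1$ if $\mathcal P$ is empty).
2. Choose $a<1$ with $a>\dfrac{M-1}{M+1}$.
3. Choose $W\ge\dfrac{2}{\beta}\cdot\dfrac{\ln(1+a)-\ln(1-a)}{M(a-1)+a+1}$.
4. Give each atom an input neuron, which passes on its value unchanged.
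5. Give the $l$th clause a hidden neuron $N_l$ with threshold $c(k_l-1)W$. For each literal $B$ or $\mathit{not}\ B$ of its body, connect input neuron $B$ to $N_l$ with weight $W$ or $-W$, respectively.
6. Give each atom $A$ an output neuron with threshold $c(1-\mu_A)W$. Connect to it, with weight $W$, the hidden neuron of each clause with head $A$.

All other weights are zero. We say that $\mathcal N$ *computes* $T_{\mathcal P}$ if, whenever its inputs represent an interpretation $I$, its outputs represent $T_{\mathcal P}(I)$. In particular, no output then falls in the gap $(-a,a)$.

**Theorem 3** (Garcez and Zaverucha [5])**.** *For every propositional general logic program $\mathcal P$, every $\beta>0$, and every choice of $a$ and $W$ allowed by steps 2 and 3, the single-hidden-layer network $\mathcal N$ computes $T_{\mathcal P}$.*

**Proof:** Put $\Delta=c-Md$. We have $2\Delta=M(a-1)+a+1$ and $h^{-1}(a)=\frac1\beta\ln\frac{1+a}{1-a}>0$, so steps 2 and 3 say that

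$$\Delta>0\quad\text{and}\quad W\Delta\ge h^{-1}(a).\tag{1}$$

Hence $W>0$, and a neuron represents true if its potential is at least $W\Delta$, and false if its potential is at most $-W\Delta$.

Let $r$ be an integer, and consider a neuron with threshold $c(2r-n-1)W$ that receives $Wu_1,\dots,Wu_n$, where $0\le n\le M$. Suppose that $t$ of the $u_j$ represent true and the rest represent false. Each $u_j$ is within $d$ of $c$ or of $-c$ accordingly, so $\sum_j u_j=c(2t-n)+\varepsilon$ with $|\varepsilon|\le Md$. The potential is therefore

$$U=W\Big(c\,\big(2(t-r)+1\big)+\varepsilon\Big).\tag{2}$$

The integer $2(t-r)+1$ is at least $1$ if $t\ge r$, and at most $-1$ otherwise. So $U\ge W\Delta$ if $t\ge r$, and $U\le-W\Delta$ otherwise. That is, *the neuron represents the truth value of "at least $r$ of the $u_j$ are true".*

Now let the inputs represent $I$. The hidden neuron $N_l$ has the above form with $n=r=k_l$, where the $u_j$ are the signed inputs, which represent its body literals. So $N_l$ represents "all literals of the body are true in $I$". The output neuron $A$ then has the same form with $n=\mu_A$ and $r=1$. So it represents "at least one clause with head $A$ has its body true in $I$", which is the value of $A$ in $T_{\mathcal P}(I)$. □

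**Example 4** (Example 2 continued)**.** Here $M=3$. Take $\beta=1$ and $a=0.8$, so that $c=0.9$, $d=0.1$ and $\Delta=0.6$. Step 3 asks for $W\ge(\ln 9)/0.6\approx3.66$, and we take $W=4$. On inputs $B=0.8$, $C=-0.85$ and $D=1$, the hidden potentials are $3.0$, $-9.8$ and $3.6$. The output potentials of $A,B,C,D$ are approximately $3.22$, $-3.6$, $-3.6$ and $3.79$. All have the expected sign and exceed $W\Delta=2.4$ in absolute value.

*Remark 1.* Equation (2) does the work of the four boundary analyses and sixteen numbered inequalities in the proof of [5]. Duality between conjunction and disjunction would reduce those analyses to two, but one would still have to find each worst case and solve for the parameters. Here no worst case is sought, and the same calculation covers both layers and both truth values. It includes facts ($k_l=0$) and atoms that head no clause ($\mu_A=0$).

*Remark 2.* The proof also explains the constants. By (2), $U/(2cW)$ equals $t-r+\frac12$ up to an error of at most $Md/(2c)$. Step 2 says that this error is less than $\frac12$, so it cannot change the sign. Step 3 amplifies the remaining margin until the activation is back in one of the two intervals.

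## 3. Iterated Deduction and Perturbed Weights

To perform deduction, one feeds each output of $\mathcal N$ back to the input neuron of the same atom.

**Corollary 5.** *If the initial inputs represent $I$, then the outputs after $s\ge1$ passes represent $T_{\mathcal P}^{\,s}(I)$. In particular, if these iterates reach a fixed point, the outputs represent that fixed point from then on.*

**Proof:** By Theorem 3, the outputs of each pass are valid inputs for the next. Induct on $s$. □

This is the property of the network that [5] combines with Fitting's convergence theorem [13] to compute the stable models of acceptable programs.

Before training, C-IL²P adds small random numbers to the weights in order to break symmetry. These are required in [5] to be small enough to preserve the background knowledge. The margin in (1) gives an explicit bound.

**Corollary 6.** *Let $\sigma=W\Delta-h^{-1}(a)$. Change the thresholds of $\mathcal N$ and the weights between consecutive layers, including those that were zero. Suppose that, at each hidden or output neuron, the absolute changes to its threshold and incoming weights sum to at most $\sigma$. Then the new network still computes $T_{\mathcal P}$.*

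**Proof:** Suppose that the layer below a neuron represents the correct truth values. By (2), the neuron's original weights and threshold give a potential with the correct sign and absolute value at least $W\Delta$. All incoming activations lie in $[-1,1]$, so the changes move this potential by at most $\sigma$. The neuron therefore still represents the correct truth value. Apply this to the hidden layer and then to the output layer. □

## 4. Counting Rules and Tightness

The splice-junction theory used in [4, 5] contains a rule of the form $A\leftarrow r\ \mathit{of}\ (L_1,\dots,L_n)$, whose body is true when at least $r$ of the $n$ literals are. The proof of Theorem 3 already covers such rules.

**Corollary 7.** *Allow $\mathcal P$ to contain rules $A\leftarrow r\ \mathit{of}\ (L_1,\dots,L_n)$ with $1\le r\le n$. Translate each as a clause with body length $n$, but give its hidden neuron the threshold $c(2r-n-1)W$. Then $\mathcal N$ computes $T_{\mathcal P}$.*

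**Proof:** The proof of Theorem 3 shows that this hidden neuron represents the truth value of the body. The argument for the output layer is unchanged. □

*Remark 3.* Section 4 of [5] suggests translating such a rule by setting $k_l=r$. Read literally, this gives $n$ connections and the threshold $c(r-1)W$, which is not sound in general. For the body $2\ \mathit{of}\ (B,C,D)$, the inputs $(a,a,-1)$ give the potential $W(2a-1-c)=-3dW<0$, although the body is true. This does not affect Theorem 3 of [5], which concerns ordinary clauses.

Finally, we show that estimating all errors at once in (2) loses nothing. For each value of $M$, some program needs both conditions in full.

**Proposition 8.** *For $M\ge1$, let $\mathcal P_M$ consist of the clauses $A\leftarrow B_{l1},\dots,B_{lM}$ for $1\le l\le M$, with all the displayed atoms distinct. Build $\mathcal N$ by steps 4–6 from any $a\in(0,1)$ and $W>0$. Then $\mathcal N$ computes $T_{\mathcal P_M}$ if and only if $a$ and $W$ satisfy the inequalities of steps 2 and 3.*

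**Proof:** Sufficiency is Theorem 3. For necessity, suppose that $\mathcal N$ computes $T_{\mathcal P_M}$. Set every input $B_{l1}$ to $-a$ and all other inputs to $1$. Every body is false, so the output $A$ must be at most $-a$.

Since $a=c-d$, each hidden potential equals

$$W\big(M-1-a-c(M-1)\big)=-W\Delta.$$

Each hidden activation is thus $-b$, where $b=h(W\Delta)$. If $b<a$, the potential of the output $A$ is

$$W\big(c(M-1)-Mb\big)>W\big(c(M-1)-Ma\big)=-W\Delta.$$

Its activation then exceeds $-b>-a$, a contradiction. Hence $h(W\Delta)\ge a$. As $W>0$, this gives both inequalities in (1), which are those of steps 2 and 3. □

## 5. Future Work and Conclusion

Proposition 8 concerns a worst-case family of programs and the particular thresholds of [5]. It does not determine the least workable weight for each individual program. Likewise, Corollary 6 covers small changes of the weights, and says nothing about the larger changes made by training. It would be useful to know whether training can keep a margin like (1) on chosen clauses while revising the others.

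We have proved the translation theorem of C-IL²P with its original network and its original parameter ranges. Every hidden and output neuron tests whether at least $r$ of its $n$ inputs are true, and the soundness of that test follows from the single identity (2).

## Notes

1. If an atom occurs more than once in a body, each occurrence contributes a connection, and parallel weights add. We give every atom both an input and an output neuron; deleting unused input neurons, or output neurons of atoms that head no clause, changes no other activation. The alternative encoding of a fact in [5], as $A\leftarrow T$ with $T$ clamped, is the case of an ordinary atom $T$ whose input is $1$.
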